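\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb,mathrsfs}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathbb H}
\newcommand{\E}{\mathscr E}
\newcommand{\NN}{\mathscr N}
\newcommand{\FC}{\mathscr F C_b}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\e}{\mathrm e}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Osc}{\operatorname{Osc}}

\title{\bf Spectral gaps under bounded perturbations of Gaussian paths: the critical Hurst index $1/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

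\begin{abstract}
Wu and Wen showed that the Ornstein--Uhlenbeck form of a Gaussian Volterra process has a spectral gap exactly when the transfer operator $K_F^*$ is bounded. For fractional Brownian motion this means $H\ge\frac12$. We determine how far the criterion can be relaxed if every path may be moved, possibly at random and non-adaptedly, by at most $\eps$ in the uniform norm. For every continuous Volterra process and every $\eps>0$, some such perturbation has a spectral gap if and only if $\|K_F^*g\|_2^2\le\kappa\|g\|_2\|g\|_{BV}$ for some $\kappa$ and all step functions $g$. For fractional Brownian motion this holds exactly when $H\ge\frac14$. A weak Poincar\'e inequality can always be obtained, while the logarithmic Sobolev constant can never be lowered. For $0<H<\frac12$ we also find the order of the optimal constants as $\eps\to0$, allowing an exceptional event of small probability.
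\end{abstract}

\section{Introduction}

Fix $T>0$ and a real Brownian motion $B$. Let $F$ be a measurable kernel on $[0,T]^2$ such that $F(t,s)=0$ for $s>t$ and $F(t,\cdot)\in L^2([0,T])$ for all $t$. Put
$$B^F_t=\int_0^tF(t,s)\dd B_s,\qquad t\in[0,T].$$
Our only further assumption is that $B^F$ has a continuous version. Its law $\mu^F$ is then a centered Gaussian measure on
$$W_T=\{\gamma\in C([0,T];\R):\gamma_0=0\}.$$
For fractional Brownian motion $B^H$, $H\in(0,1)$, we write $\mu^H$.

Let $\HH\subset W_T$ be the classical Cameron--Martin space, with $\|h\|_\HH=\|h'\|_2$. Denote by $\FC$ the class of functions $G(\gamma)=f(\gamma_{t_1},\dots,\gamma_{t_m})$ with $f\in C_b^1(\R^m)$. The Malliavin gradient $\nabla G\in\HH$ is given by $(\nabla G)'=\sum_i\partial_if\,1_{[0,t_i]}$. Every Borel probability measure $\nu$ on $W_T$ has an Ornstein--Uhlenbeck (O-U) form
$$\E_\nu(G,G)=\int_{W_T}\|\nabla G\|_\HH^2\dd\nu,\qquad G\in\FC.$$
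For $r\ge0$, let $\alpha_\nu(r)$ and $C_{LS}(\nu)$ be the least nonnegative constants for which
$$\Var_\nu(G)\le\alpha_\nu(r)\E_\nu(G,G)+r\Osc(G)^2,\qquad
\Ent_\nu(G^2)\le C_{LS}(\nu)\E_\nu(G,G)$$
hold on $\FC$. Here $\Osc(G)=\sup G-\inf G$, and a constant is $\infty$ if no finite one works. The Poincar\'e constant is $C_P(\nu)=\alpha_\nu(0)$, and $\nu$ has a spectral gap if $C_P(\nu)<\infty$. The weak Poincar\'e inequality of R\"ockner--Wang \cite{RW} says that $\alpha_\nu(r)<\infty$ for all $r>0$.

For the Wiener measure the logarithmic Sobolev inequality is due to Gross \cite{G}. Chen--Sun--Wu \cite{CSW} proved it for $\mu^F$ under regularity conditions on $F$. Wu--Wen \cite[Theorem 3.13]{WW} then showed that, when the O-U form of $\mu^F$ is closable, each of the three inequalities is equivalent to the $L^2$-boundedness of the transfer operator $K_F^*$. So all three hold for $\mu^H$ when $H\ge\frac12$, and all three fail when $H<\frac12$.

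This failure comes from oscillations on arbitrarily small scales. We ask whether it persists when the paths are prescribed only up to an error $\eps$. For a probability measure $\mu$ on $W_T$, let $\NN_{\eps,\eta}(\mu)$ be the set of laws $\nu$ on $W_T$ admitting a coupling $X\sim\nu$, $Z\sim\mu$ with
$$\PP(\|X-Z\|_\infty>\eps)\le\eta .$$
We call the elements of $\NN_\eps(\mu):=\NN_{\eps,0}(\mu)$ \emph{bounded perturbations} of $\mu$. They form the ball of radius $\eps$ for the $\infty$-Wasserstein distance. Neither Gaussianity nor adaptedness is required of $X$.

Under bounded perturbations the three inequalities separate. For every fixed $\eps>0$, we prove that some $\nu\in\NN_\eps(\mu^F)$ satisfies the inequality in the first column if and only if the condition in the second column holds.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
inequality & general kernel $F$ & $B^H$\\ \hline
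logarithmic Sobolev & $\|K_F^*g\|_2^2\le C\|g\|_2^2$ & $H\ge1/2$\\
Poincar\'e & $\|K_F^*g\|_2^2\le \kappa\|g\|_2\|g\|_{BV}$ & $H\ge1/4$\\
weak Poincar\'e & no condition & all $H$
\end{tabular}
\end{center}
The middle row is the main result. It extends the range $H\ge\frac12$ down to $H=\frac14$, endpoint included, at the price of an arbitrarily small uniform error. It also shows that no bounded error, however large, extends the range further.

The perturbation results known to us concern the preservation of an inequality that already holds. This is the case for changes of density (see Cattiaux--Cordero-Encinar--Guillin \cite{CCG} and the references there), and for Gaussian convolutions of compactly supported measures, studied by Zimmermann \cite{Z}, Bardet--Gozlan--Malrieu--Zitt \cite{BGMZ} and Chen--Chewi--Niles-Weed \cite{CCN}. Here the perturbation has to create the inequality. In another direction, Lifshits--Setterqvist \cite{LS} studied the path of least energy in a tube around Brownian motion, the taut string, and Kabluchko--Lifshits \cite{KL} treated a penalized version that covers $B^H$. Those papers are about the energy of the approximation rather than functional inequalities for its law. The taut string is the starting point of our construction.

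Section 2 introduces the best constant $\kappa_F$ in the middle row and explains how to obtain quasi-regular Dirichlet forms. Section 3 proves the three criteria for general kernels, and shows that the optimal Poincar\'e constant in $\NN_\eps(\mu^F)$, multiplied by $\eps^2$, tends to $\kappa_F^2$ as $\eps\to\infty$. Section 4 treats fractional Brownian motion. There we find the threshold $\frac14$ and, for $H<\frac12$ and small $\eps,\eta$, matching upper and lower bounds for the optimal constants in $\NN_{\eps,\eta}(\mu^H)$.

\section{Bounded perturbations of $F$-Gaussian processes}

\subsection{The operator $K_F^*$ and the constant $\kappa_F$}

Let $\mathcal S$ be the space of step functions $g=\sum_{i=1}^ma_i1_{[0,t_i]}$, where $0<t_1<\dots<t_m\le T$. For such $g$ put
$$\ell_g(\gamma)=\sum_ia_i\gamma_{t_i},\qquad K_F^*g=\sum_ia_iF(t_i,\cdot),\qquad\|g\|_{BV}=\sum_i|a_i|.$$
Then $\ell_g(B^F)$ is centered Gaussian with variance $\|K_F^*g\|_2^2$, and
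\begin{equation}\label{basic}
\|\nabla\ell_g\|_\HH=\|g\|_2,\qquad|\ell_g(\gamma)|\le\|g\|_{BV}\|\gamma\|_\infty,\qquad\|g\|_2\le\sqrt T\|g\|_{BV}.
\end{equation}
Define, with values in $[0,\infty]$,
$$\|K_F^*\|=\sup_{0\ne g\in\mathcal S}\frac{\|K_F^*g\|_2}{\|g\|_2},\qquad
\kappa_F=\sup_{0\ne g\in\mathcal S}\frac{\|K_F^*g\|_2^2}{\|g\|_2\|g\|_{BV}}.$$
By \eqref{basic}, $\kappa_F\le\sqrt T\|K_F^*\|^2$. Let $\HH^F$ be the Cameron--Martin space of $\mu^F$. The following is a standard duality of interpolation theory (compare \cite[Chapter 3]{BeL}).

\begin{lem}\label{dual}
Suppose that $\kappa_F<\infty$. For $h\in\HH^F$ and $b>0$ there is $y\in\HH$ with
$$\|h-y\|_\infty\le b,\qquad\|y\|_\HH\le L:=\frac{\kappa_F\|h\|_{\HH^F}^2}{4b}.$$
\end{lem}

\begin{proof}
For $g\in\mathcal S$,
$$\ell_g(h)\le\|h\|_{\HH^F}\|K_F^*g\|_2\le2\sqrt{Lb\|g\|_2\|g\|_{BV}}\le L\|g\|_2+b\|g\|_{BV}.$$
Fix $t_1,\dots,t_m$. As a function of $(a_i)$, the right-hand side is the support function of the compact convex set
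$$\{(y_{t_i}+z_i)_{i\le m}:\|y\|_\HH\le L,\ |z_i|\le b\}\subset\R^m.$$
This set therefore contains $(h_{t_i})_{i\le m}$. So the sets $\{y:\|y\|_\HH\le L,\ |y_t-h_t|\le b\}$, $t\in(0,T]$, have the finite intersection property. They are compact in $W_T$, and hence have a common point.
\end{proof}

\subsection{Gaussian inequalities and couplings}

Let $\mu$ be a centered Gaussian measure on $W_T$, with Cameron--Martin space $\HH_\mu$. The unit ball $\mathbb B_\mu$ of $\HH_\mu$ is compact in $W_T$, and every ball of $W_T$ centered at $0$ has positive measure \cite{Bog}. Let $\Phi$ be the standard normal distribution function. We use three classical facts.
\begin{enumerate}
\item[(G1)] If $A_0,A_1,A$ are Borel sets, $0<t<1$ and $tA_1+(1-t)A_0\subset A$, then $\mu(A)\ge\mu(A_1)^t\mu(A_0)^{1-t}$ \cite{B74}.
\item[(G2)] If $A$ is closed and $s\ge0$, then $\mu(A+s\mathbb B_\mu)\ge\Phi(\Phi^{-1}(\mu(A))+s)$ \cite{B75}.
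\item[(G3)] If $\Var_\mu(\ell_g)\le v\|g\|_2^2$ for all $g\in\mathcal S$, then $2C_P(\mu)\le C_{LS}(\mu)\le2v$. This is the inequality of Gross \cite{G}, applied to finite-dimensional marginals.
\end{enumerate}
For compact $A\subset W_T$ put $A^a=\{\gamma:\operatorname{dist}(\gamma,A)\le a\}$. We need Strassen's theorem in the following form.
\begin{enumerate}
\item[(St)] Let $\tau$ be a finite Borel measure on $W_T$ with $\tau(A)\le\mu(A^a)$ for all compact $A$. Then there is a measure on $\{(x,\gamma):\|x-\gamma\|_\infty\le a\}$ whose first marginal is $\tau$ and whose second marginal is at most $\mu$.
\end{enumerate}
This follows from \cite[Theorem 11]{S}: give the missing mass $1-\tau(W_T)$ to an extra isolated point, which may be paired with every path.

\subsection{Quasi-regular Dirichlet forms}

Call $\nu$ \emph{regular} if $(\E_\nu,\FC)$ is closable in $L^2(\nu)$ and its closure is a quasi-regular Dirichlet form on $W_T$. Our lower bounds do not need regularity. The next lemma provides it for our examples, so that their Poincar\'e inequalities are spectral gaps of diffusion generators.

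\begin{lem}[\textbf{Regularization}]\label{reg}
For $\delta,\sigma>0$ there is a probability measure $\beta$ on $\{\|\gamma\|_\infty\le\delta\}$ such that, for every probability measure $\nu$ on $W_T$, the convolution $\nu*\beta$ is regular and
$$\alpha_{\nu*\beta}(r)\le\alpha_\nu(r)+\sigma^2\quad(r\ge0),\qquad C_{LS}(\nu*\beta)\le C_{LS}(\nu)+2\sigma^2.$$
If $\sigma=1$ and $\nu(\HH)=1$, then $\nu*\beta$ is absolutely continuous with respect to the Wiener measure.
\end{lem}

\begin{proof}
Let $P_\sigma$ be the law of $\sigma B$. Put $\beta=\chi^2P_\sigma$, where $\chi=c(\delta-\|\gamma\|_\infty)_+$ and $c$ is the normalizing constant. The last assertion follows from the Cameron--Martin theorem.

Replace $\|\gamma\|_\infty$ in $\chi$ by the maximum over a finite grid. The normalized increments on that grid then have a log-concave density with respect to $N(0,\sigma^2I)$. Their law satisfies the logarithmic Sobolev inequality with constant $2\sigma^2$, by the Bakry--\'Emery criterion (see \cite{BL}). Refining the grid, we get $2C_P(\beta)\le C_{LS}(\beta)\le2\sigma^2$ by dominated convergence. Write $G_x=G(x+\cdot)$. We have
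\begin{align*}
\Var_{\nu*\beta}(G)&=\int\Var_\beta(G_x)\,\nu(\mathrm dx)+\Var_\nu\big(\beta(G_x)\big),\\
\Ent_{\nu*\beta}(G^2)&=\int\Ent_\beta(G_x^2)\,\nu(\mathrm dx)+\Ent_\nu\big(\beta(G_x^2)\big).
\end{align*}
The functions $x\mapsto\beta(G_x)$ and $x\mapsto(\beta(G_x^2)+t)^{1/2}$, $t>0$, belong to $\FC$. Their gradients have squared norm at most $\beta(\|\nabla G_x\|_\HH^2)$, and the first has oscillation at most $\Osc(G)$. This gives the two bounds.

Let $h\in\HH$. By the Cameron--Martin formula, $\int G(\gamma+th)\dd\beta=\int G\psi_t^2\dd P_\sigma$, where
$$\psi_t(\gamma)=\chi(\gamma-th)\exp\Big(\frac t{2\sigma^2}\int_0^Th'\dd\gamma-\frac{t^2}{4\sigma^2}\|h\|_\HH^2\Big).$$
Since $\chi$ is bounded and Lipschitz, $\|\psi_t-\psi_0\|_{L^2(P_\sigma)}=O(t)$. Hence
$$\Big|\int\langle\nabla G,h\rangle_\HH\dd\beta\Big|\le c_h\|G\|_{L^2(\beta)},\qquad G\in\FC.$$
Applying this to $G_x$ and integrating gives the same estimate for $\nu*\beta$. So $\nu*\beta$ has an integration by parts formula with a square integrable weight in every direction $h\in\HH$. Consequently the gradient is well defined on $L^2$ classes and is closable.

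Quasi-regularity of a closable gradient form on a separable Banach space is the result of R\"ockner--Schmuland \cite{RS}; see also \cite[Section IV.4]{MR} and the proof of \cite[Theorem 3.7]{WW}. The argument applies to $\FC$ because the norm of $W_T$ is a countable supremum of the functionals $\pm\gamma_t$, whose gradients have norm at most $\sqrt T$.
\end{proof}

\begin{remark}
In \cite{WW} the oscillation is the essential one, and cylinder functions of integral type are also used. Smooth truncation, Riemann sums and local averages show that these choices give the same constants.
\end{remark}

\section{Functional inequalities (general kernels)}

In this section we study
$$P_F(\eps)=\inf\{C_P(\nu):\nu\in\NN_\eps(\mu^F)\},\qquad\eps>0.$$
We first prove lower bounds, then construct the perturbations, and finally combine the two.

\subsection{Lower bounds}

\begin{lem}\label{lower}
Let $\nu\in\NN_\eps(\mu^F)$. Then $C_{LS}(\nu)\ge2\|K_F^*\|^2$. If $C_P(\nu)<C<\infty$, then for all $g\in\mathcal S$ and $s\in(0,1)$,
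\begin{equation}\label{low}
s^2\|K_F^*g\|_2^2\le s\eps\sqrt C\,\|g\|_2\|g\|_{BV}+C\|g\|_2^2\log\frac1{1-s^2}.
\end{equation}
\end{lem}

\begin{proof}
We use the usual exponential moment estimates \cite{AS,L}. For $G\in\FC$ with $\|\nabla G\|_\HH\le1$, put $L_G(t)=\nu(\e^{tG})\nu(\e^{-tG})$. The Poincar\'e inequality for $\e^{\pm tG/2}$ gives
$$L_G(t)\le(1-Ct^2/4)^{-2}L_G(t/2)^2,\qquad0<t<2/\sqrt C.$$
We iterate this, using $L_G(t)=1+O(t^2)$ and $1-s^24^{-k}\ge(1-s^2)^{4^{-k}}$, and obtain
\begin{equation}\label{Lup}
L_G(2s/\sqrt C)\le\prod_{k\ge0}(1-s^24^{-k})^{-2^{k+1}}\le(1-s^2)^{-4}.
\end{equation}
Herbst's argument gives $L_G(t)\le\exp(C_{LS}(\nu)t^2/2)$ for all $t>0$. By truncation and Fatou's lemma, both bounds hold for $G=\ell_g$ with $\|g\|_2=1$. On the other hand, the coupling with $B^F$ and \eqref{basic} give
$$L_{\ell_g}(t)\ge\exp\big(t^2\|K_F^*g\|_2^2-2t\eps\|g\|_{BV}\big).$$
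Comparison with \eqref{Lup} proves \eqref{low}. Comparison with Herbst's bound as $t\to\infty$ proves the first assertion.
\end{proof}

\subsection{Construction of the perturbation}

We replace each path by its taut string, and then place additional mass on the segment joining the string to $0$. A Hardy inequality on each segment will give the spectral gap. The difficulty is that the additional mass must be taken from paths uniformly close to where it is placed. Log-concavity shows that there is enough mass to do this.

Let $\mu$ be any centered Gaussian measure on $W_T$, and choose $\sigma_\mu>0$ with $\|h\|_\infty\le\sigma_\mu\|h\|_{\HH_\mu}$ on $\HH_\mu$. Fix $\delta>0$ and $\lambda\in(0,1)$. Put $O=\{\|\gamma\|_\infty\le\delta\}$ and
$$\rho(\gamma)=\inf\{\|h\|_{\HH_\mu}:\|\gamma-h\|_\infty\le\delta\},\qquad q=\frac\lambda2\rho^2.$$
The infimum is attained when it is finite, and $\{\rho\le s\}=O+s\mathbb B_\mu$ is closed. By (G2),
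\begin{equation}\label{moment}
\int\e^{c\rho^2/2}\dd\mu<\infty\qquad\text{for all }c<1.
\end{equation}

For $a>\delta$, let $Y_a(\gamma)$ be the element of least $\HH$-norm in the nonempty closed convex set $\{y\in\HH:\|y-\gamma\|_\infty\le a\}$. The function $\|Y_a\|_\HH$ is lower semicontinuous, because its sublevel sets are sums of a compact set and a closed ball. So $Y_a:W_T\to\HH$ has a Borel graph, and is therefore Borel. For $R\in(0,\infty]$ set
$$D_{a,R}=\{\gamma:\|\gamma\|_\infty>a,\ \rho(\gamma)\le R,\ \rho(\gamma)<\infty\},\qquad
\Theta_a(R)=\sup_{D_{a,R}}\frac{\|Y_a\|_\HH}{\rho^2},$$
with $\sup\emptyset=0$. Note that $\rho\ge(a-\delta)/\sigma_\mu$ on $D_{a,R}$. The mass on the segments is the measure
$$\tau_{a,R}(A)=\int_{D_{a,R}}\int_0^11_A\big(tY_a(\gamma)\big)\,q(\gamma)\e^{(1-t)q(\gamma)}\dd t\,\mu(\mathrm d\gamma).$$
Its total mass is $\int_{D_{a,R}}(\e^q-1)\dd\mu<\infty$.

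\begin{lem}[\textbf{Mass on the segments}]\label{mass}
There is $M\ge1$, depending only on $\mu,\delta,\lambda$, such that
$$\tau_{a,R}(A)\le M\mu(A^a)$$
for all $a>\delta$, all $R\in(0,\infty]$ and all compact $A\subset W_T$.
\end{lem}

\begin{proof}
Put $p=\mu(O)>0$, $m=\mu(A^a)$ and $E_t=\{\gamma\in D_{a,R}:tY_a(\gamma)\in A\}$ for $0<t<1$. If $\gamma\in E_t$ and $\gamma'\in O$, then
$$\|t\gamma+(1-t)\gamma'-tY_a(\gamma)\|_\infty\le ta+(1-t)\delta\le a.$$
Thus $tE_t+(1-t)O\subset A^a$, and (G1) gives $\mu(E_t)^tp^{1-t}\le m$.

If $m=0$, it follows that $\tau_{a,R}(A)=0$. If $m\ge p$, then $\tau_{a,R}(A)\le(m/p)\int\e^q\dd\mu$. In the remaining case put $u=\log(p/m)>0$. Then
$$\mu(E_t)\le\e^{-v},\qquad v:=u/t.$$
Fix $\lambda_1\in(\lambda,1)$ and put $z=(q-\lambda_1v)_+$. Since $q\le(1+v)(1+z)$ and $(1+z)\e^z\le C\e^{z/\lambda_1}$,
$$q\e^{(1-t)q}\le C(1+v)\e^{(1-t)\lambda_1v}\big(1+\e^{q/\lambda_1-v}\big).$$
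By \eqref{moment}, $\int\e^{q/\lambda_1}\dd\mu<\infty$. Hence
$$\int_{E_t}q\e^{(1-t)q}\dd\mu\le C'(1+v)\e^{-v+(1-t)\lambda_1v},$$
where $C'$ depends only on $\mu,\delta,\lambda,\lambda_1$. Substitute $t=1/(1+x)$, so that $v=u(1+x)$ and $(1-t)v=ux$. We obtain
$$\tau_{a,R}(A)\le C'\e^{-u}\int_0^\infty\frac{1+u(1+x)}{(1+x)^2}\e^{-(1-\lambda_1)ux}\dd x
\le C'\Big(1+\frac1{1-\lambda_1}\Big)\frac mp.\qedhere$$
\end{proof}

\begin{thm}[\textbf{Construction}]\label{constr}
Let $\mu,\delta,\lambda,M$ be as above. For $S\in(0,\infty]$ put $r_S=\int_{\{\rho>S\}}\e^q\dd\mu$, so that $r_S\downarrow r_\infty=0$.

$(1)$ For $a>\delta$ and $R\in(0,\infty]$ there is $\nu\in\NN_{a,r_R}(\mu)$ with $\nu(\HH)=1$ and
$$\alpha_\nu(r_S)\le16M\lambda^{-2}\,\Theta_a(S\wedge R)^2\qquad\text{for all }S\in(0,\infty].$$

$(2)$ Put $a_0=\sigma_\mu\sqrt{2\log M}$. For all sufficiently large $a$ there is $\nu\in\NN_{a+a_0}(\mu)$ with
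$$C_P(\nu)\le16\lambda^{-2}\,\Theta_a(\infty)^2.$$
\end{thm}

\begin{proof}
Write $Y,D,\tau$ for $Y_a,D_{a,R},\tau_{a,R}$. Suppose that $\theta\in(0,1]$ and $a'\ge a$ satisfy
\begin{equation}\label{hall}
\theta\tau(A)\le\mu(A^{a'})\qquad\text{for all compact }A.
\end{equation}

\textbf{The coupling.} By (St), $\theta\tau$ can be coupled within distance $a'$ to a measure $\mu'\le\mu$. Define the probability measure
$$\nu=\theta\tau+(1_DY)_\#(\mu-\mu').$$
It is carried by $\HH$. We couple its second summand to $\mu-\mu'$ through the map $1_DY$. If $\rho(\gamma)$ is finite and at most $R$, this map moves $\gamma$ by at most $a$, because either $\gamma\in D$ or $\|\gamma\|_\infty\le a$. Since $\mu(\rho>R)\le r_R$, we have $\nu\in\NN_{a',r_R}(\mu)$.

\textbf{The inequality.} Let $G\in\FC$ and $\gamma\in D$. Put $f(t)=G(tY(\gamma))-G(0)$ and $w(t)=q\e^{(1-t)q}$. Integrating the derivative of $f(t)^2\e^{(1-t)q}$ gives
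$$I(\gamma):=f(1)^2+\int_0^1f^2w\dd t=\frac2q\int_0^1ff'w\dd t.$$
By the Cauchy--Schwarz inequality,
\begin{equation}\label{hardy}
I(\gamma)\le\frac4{q^2}\int_0^1(f')^2w\dd t\le\frac{16\|Y\|_\HH^2}{\lambda^2\rho^4}\int_0^1\|\nabla G(tY)\|_\HH^2\,w\dd t.
\end{equation}
We also have $I(\gamma)\le\e^q\Osc(G)^2$. Use \eqref{hardy} where $\rho\le S$, and the latter bound where $\rho>S$. Since $\theta\tau\le\nu\le\tau+(1_DY)_\#\mu$,
\begin{align*}
\Var_\nu(G)&\le\int(G-G(0))^2\dd\nu\le\int_DI\dd\mu\\
&\le\frac{16}{\lambda^2}\Theta_a(S\wedge R)^2\int\|\nabla G\|_\HH^2\dd\tau+r_S\Osc(G)^2\\
&\le\frac{16}{\theta\lambda^2}\Theta_a(S\wedge R)^2\,\E_\nu(G,G)+r_S\Osc(G)^2.
\end{align*}

\textbf{Choice of $\theta$ and $a'$.} By Lemma \ref{mass}, \eqref{hall} holds with $\theta=1/M$ and $a'=a$. This proves $(1)$.

For $(2)$, take $R=\infty$ and $s=\sqrt{2\log M}$. For $y\le-s$ we have $\Phi'(y+s)\ge\e^{s^2/2}\Phi'(y)$. Hence $\Phi(x+s)\ge\min\{M\Phi(x),\frac12\}$ for all $x$, and (G2) gives
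$$\mu(A^{a+a_0})\ge\mu(A^a+s\mathbb B_\mu)\ge\min\{M\mu(A^a),\tfrac12\}.$$
For large $a$ we have $\tau(W_T)\le\int_{\{\|\gamma\|_\infty>a\}}\e^q\dd\mu\le\frac12$. Together with Lemma \ref{mass}, this gives \eqref{hall} with $\theta=1$ and $a'=a+a_0$.
\end{proof}

\begin{remark}
Proving a Poincar\'e inequality along a family of paths is a classical method, see Diaconis--Stroock \cite{DS}. Bobkov \cite{Bob} applied (G1) to a set and a ball to obtain isoperimetric inequalities for log-concave measures. In those arguments the measure is given. Here (G1) is used to verify Strassen's condition, and the paths become part of a new measure.
\end{remark}

\subsection{Poincar\'e and logarithmic Sobolev inequalities}

\begin{thm}[\textbf{Spectral gap under bounded perturbations}]\label{main}
The following $(i)$--$(iii)$ are equivalent.

$(i)$ $\kappa_F<\infty$.

$(ii)$ For every $\eps>0$ there is a regular $\nu\in\NN_\eps(\mu^F)$, absolutely continuous with respect to the Wiener measure, with $C_P(\nu)<\infty$.

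$(iii)$ For some $\eps>0$ there is $\nu\in\NN_\eps(\mu^F)$ with $C_P(\nu)<\infty$.

\noindent Moreover, in $[0,\infty]$,
\begin{equation}\label{limits}
\lim_{\eps\downarrow0}P_F(\eps)=\|K_F^*\|^2,\qquad\lim_{\eps\to\infty}\eps^2P_F(\eps)=\kappa_F^2.
\end{equation}
\end{thm}

\begin{proof}
$(i)\Rightarrow(ii)$. Take $\mu=\mu^F$. A path $\gamma\in D_{a,\infty}$ lies within $\delta$ of some $h$ with $\|h\|_{\HH^F}=\rho(\gamma)$. Lemma \ref{dual} with $b=a-\delta$ therefore gives
\begin{equation}\label{theta}
\Theta_a(\infty)\le\frac{\kappa_F}{4(a-\delta)}.
\end{equation}
Apply Theorem \ref{constr}(1) with $\delta=\eps/4$, $a=\eps/2$, $\lambda=\frac12$ and $R=S=\infty$. Then apply Lemma \ref{reg} with radius $\eps/2$ and $\sigma=1$.

$(ii)\Rightarrow(iii)$ is immediate.

$(iii)\Rightarrow(i)$. Divide \eqref{low} by $\|g\|_2\|g\|_{BV}$ and use \eqref{basic}. This gives
\begin{equation}\label{kap}
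s^2\kappa_F\le s\eps\sqrt{P_F(\eps)}+\sqrt T\,P_F(\eps)\log\frac1{1-s^2},\qquad0<s<1.
\end{equation}

It remains to prove \eqref{limits}. The function $P_F$ is nonincreasing, and $P_F\le C_P(\mu^F)\le\|K_F^*\|^2$ by (G3). If $P_F(0+)<\infty$, letting $\eps\downarrow0$ and then $s\downarrow0$ in \eqref{low} gives $\|K_F^*\|^2\le P_F(0+)$. This proves the first limit.

If $\kappa_F=\infty$, then $P_F\equiv\infty$ and the second limit holds. Otherwise, Theorem \ref{constr}(2) and \eqref{theta} with $\delta=1$ give
$$P_F(a+a_0)\le\frac{\kappa_F^2}{\lambda^2(a-1)^2}$$
for large $a$, where $a_0$ does not depend on $a$. Letting $a\to\infty$ and then $\lambda\uparrow1$, we get $\limsup_{\eps\to\infty}\eps^2P_F(\eps)\le\kappa_F^2$. In particular $P_F(\eps)\to0$. So \eqref{kap} gives $\liminf_{\eps\to\infty}\eps\sqrt{P_F(\eps)}\ge s\kappa_F$ for every $s<1$.
\end{proof}

\begin{thm}[\textbf{Logarithmic Sobolev and weak Poincar\'e inequalities}]\label{other}
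Let $\eps>0$.

$(1)$ $\inf\{C_{LS}(\nu):\nu\in\NN_\eps(\mu^F)\}=2\|K_F^*\|^2$.

$(2)$ Some regular $\nu\in\NN_\eps(\mu^F)$ satisfies a weak Poincar\'e inequality.
\end{thm}

\begin{proof}
Part $(1)$ follows from Lemma \ref{lower} and (G3).

For $(2)$, take $\mu=\mu^F$, $\delta=\eps/4$, $a=\eps/2$ and $\lambda=\frac12$. For finite $S$, the compact set $S\mathbb B_\mu$ is covered by finitely many uniform balls of radius $a-\delta$ with centers in $\HH$. So $\|Y_a\|_\HH$ is bounded on $D_{a,S}$. Since $\rho$ is bounded away from $0$ there, $\Theta_a(S)<\infty$. Now apply Theorem \ref{constr}(1) with $R=\infty$, and then Lemma \ref{reg}.
\end{proof}

\begin{remark}
For a Gaussian measure, centered or not, testing with the functions $\ell_g$ and using (G3) gives $C_{LS}=2C_P$. So if $\kappa_F<\infty=\|K_F^*\|$, the measures in Theorem \ref{main}$(ii)$ cannot be Gaussian. They have a spectral gap and no logarithmic Sobolev inequality. In this case the equivalence in \cite[Theorem 3.13]{WW} fails in every neighborhood $\NN_\eps(\mu^F)$.
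\end{remark}

\section{Fractional Brownian motion}

\subsection{The critical Hurst index}

For $0<H<\frac12$ we use the representation of $B^H$ by rectangular pulses, due to Takenaka \cite{T}; see also \cite{CM}. Let $\mathcal W$ be Gaussian white noise on $\R\times(0,\infty)$ with intensity
$$m(\mathrm dx,\mathrm du)=H(1-2H)u^{2H-2}\dd x\dd u,$$
and put $I_t=\{(x,u):x<t<x+u\}$. Then
$$m(I_t\triangle I_s)=2H(1-2H)\int_0^\infty\big(|t-s|\wedge u\big)u^{2H-2}\dd u=|t-s|^{2H}.$$
So $B_t^H=\int(1_{I_t}-1_{I_0})\dd\mathcal W$ is a fractional Brownian motion. For $b>0$ write
\begin{equation}\label{split}
B^H_t=U^b_t+Z^b_t-Z^b_0,\qquad
U^b_t=\int_{\{u>b\}}(1_{I_t}-1_{I_0})\dd\mathcal W,\qquad Z^b_t=\int_{\{u\le b\}}1_{I_t}\dd\mathcal W.
\end{equation}
The processes $U^b$ and $Z^b$ are independent. Restricting the noise only decreases the variances of increments, so these processes, and the blocks used below, have continuous versions.

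Extend $g\in\mathcal S$ by zero to $\R$. Applying $\ell_g$ to $t\mapsto1_{I_t}-1_{I_0}$ gives $g(x)-g(x+u)$ for $m$-a.e.\ $(x,u)$. Hence, on a time interval of any length,
\begin{equation}\label{var}
\begin{aligned}
\Var\ell_g(U^b)&=\int_{\{u>b\}}\big(g(x)-g(x+u)\big)^2\dd m\le2b^{2H-1}\|g\|_2^2,\\
\Var Z_t^b&=m(I_t\cap\{u\le b\})\le b^{2H}.
\end{aligned}
\end{equation}

\begin{thm}[\textbf{Critical Hurst index}]\label{crit}
Let $H\in(0,1)$ and $\eps>0$.

$(1)$ If $H\ge\frac14$, then $\NN_\eps(\mu^H)$ contains a regular measure with a spectral gap.

$(2)$ If $H<\frac14$, then no measure in $\NN_\eps(\mu^H)$ has a spectral gap.

$(3)$ Some measure in $\NN_\eps(\mu^H)$ satisfies a logarithmic Sobolev inequality if and only if $H\ge\frac12$.
\end{thm}

\begin{proof}
Let $F$ be the Volterra kernel of $B^H$. For $g=1_{[0,t]}$ we have $\|K_F^*g\|_2^2=t^{2H}$, $\|g\|_2=t^{1/2}$ and $\|g\|_{BV}=1$. Letting $t\downarrow0$ shows that $\kappa_F=\infty$ for $H<\frac14$, and that $\|K_F^*\|=\infty$ for $H<\frac12$. For $H\ge\frac12$ the operator $K_F^*$ is bounded \cite[Section 2.1]{WW}, so $\kappa_F<\infty$.

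Let $\frac14\le H<\frac12$. By \eqref{split} and \eqref{var},
$$\|K_F^*g\|_2^2\le2b^{2H-1}\|g\|_2^2+4b^{2H}\|g\|_{BV}^2.$$
The choice $b=\|g\|_2^2/\|g\|_{BV}^2\le T$ gives $\kappa_F\le6T^{2H-1/2}$. Theorems \ref{main} and \ref{other} complete the proof.
\end{proof}

\subsection{Optimal constants}

We now let $\eps\to0$ and allow an exceptional event. Put $\Lambda(u)=\log\frac1{\eps u}$, with the conventions $\Lambda(0)=\infty$ and $\infty^0=1$. The symbol $\asymp$ means equality up to positive factors depending only on $H$ and $T$. The constants $c,C$ below also depend only on $H$ and $T$.

\begin{thm}[\textbf{Optimal constants}]\label{rates}
Let $0<H<\frac12$. There is $\eps_0=\eps_0(H,T)>0$ such that, for $0<\eps\le\eps_0$ and $\eta,r\in[0,\frac1{32}]$,
\begin{align}
\inf_{\nu\in\NN_{\eps,\eta}(\mu^H)}\alpha_\nu(r)&\asymp\eps^{2-\frac1H}\,\Lambda(r+\eta)^{\left(\frac1{2H}-2\right)_+},\label{rateP}\\
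\inf_{\nu\in\NN_{\eps,\eta}(\mu^H)}C_{LS}(\nu)&\asymp\eps^{2-\frac1H}\,\Lambda(\eta)^{\frac1{2H}-1}.\label{rateLS}
\end{align}
The upper bounds are achieved by regular measures. In \eqref{rateP} the measure can be chosen independently of $r$.
\end{thm}

\begin{remark}
$(1)$ Take $r=\eta=0$. For $\frac14\le H<\frac12$, the best spectral gap in $\NN_\eps(\mu^H)$ is of order $\eps^{1/H-2}$. At $H=\frac14$ it is of order $\eps^2$, with no logarithmic loss.

$(2)$ Take $\eta=0$ and $H<\frac14$. Then \eqref{rateP} gives the best weak Poincar\'e rate function, which grows like $(\log\frac1r)^{\frac1{2H}-2}$ as $r\downarrow0$.

$(3)$ Take $r=0$ and $\eta>0$. Since $C_{LS}=2C_P$ for Gaussian measures, the Poincar\'e constant of every Gaussian approximation exceeds the optimal one by a factor of at least $c\Lambda(\eta)^{\min\{1,\frac1{2H}-1\}}$.
\end{remark}

For the lower bounds we need to control a maximum of increments using $\alpha_\nu(r)$ at a single value of $r$. A union bound would multiply $r$ by the number of increments. We avoid this by applying the usual concentration step (compare \cite{BCR,RW}) each time the number of increments is doubled.

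For $T=1$ and an integer $n\ge1$, put $\xi_i=\gamma_{i/n}-\gamma_{(i-1)/n}$. For nonempty $I\subset\{1,\dots,n\}$ put $\xi_I^*=\max_{i\in I}|\xi_i|$, and write $\xi^*=\xi^*_{\{1,\dots,n\}}$.

\begin{lem}\label{max}
Let $0\le r\le\frac1{16}$ and $\alpha_\nu(r)<\alpha<\infty$. If $f=\xi_1$ or $f=\xi_I^*$, then
\begin{equation}\label{step}
\nu(f\le y)\,\nu(f\ge y+s)\le\frac\alpha{ns^2}\nu(f>y)+r,\qquad y\in\R,\ s>0.
\end{equation}
If moreover $\nu(|\xi_i|>x)\le\frac14$ for all $i$, then for every integer $k$ with $2^k\ge n$,
$$\nu\big(\xi^*>x+k\sqrt{8\alpha/n}\big)\le2^{-k}+4r.$$
\end{lem}

\begin{proof}
The vectors $\nabla\xi_i$ are orthogonal with norm $n^{-1/2}$, and $f$ is a $1$-Lipschitz function of $(\xi_i)$. By mollification, $f$ is a uniform limit of smooth functions $f_j$ of $(\xi_i)$ with $\|\nabla f_j\|_\HH^2\le1/n$. Let $\zeta>0$. Choose a smooth nondecreasing $\phi$ which passes from $0$ to $1$ within a compact subinterval of $(y,y+s)$ and satisfies $\phi'\le(1+\zeta)/s$.

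For large $j$, the function $G=\phi(f_j)$ and its gradient vanish on $\{f\le y\}$, and $G=1$ on $\{f\ge y+s\}$. Since $\Var_\nu(G)\ge\nu(G=0)\nu(G=1)$, we obtain \eqref{step} by letting $\zeta\downarrow0$.

Now put $s=\sqrt{8\alpha/n}$ and $p_k=\max_{|I|\le2^k}\nu(\xi_I^*>x+ks)$. Then $p_0\le\frac14$. Suppose that $p_k\le\frac14$ and $|I|\le2^{k+1}$. Splitting $I$ in two gives $\nu(\xi_I^*>x+ks)\le2p_k\le\frac12$. So \eqref{step} with $y=x+ks$ yields
$$p_{k+1}\le\tfrac12p_k+2r\le\tfrac14.$$
By induction this recursion holds for all $k$, and hence $p_k\le2^{-k}+4r$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{rates}}]
The map $\gamma\mapsto d^H\gamma_{\cdot/d}$ preserves fractional Brownian motion. It multiplies uniform distances by $d^H$, and both $\alpha_\nu(r)$ and $C_{LS}(\nu)$ by $d^{2H-1}$. So we may take $T=1$. Put $p=(\frac1{2H}-2)_+$.

\textbf{Lower bounds.} Let $\nu\in\NN_{\eps,\eta}(\mu^H)$. In $(a)$ and $(c)$ we may assume that $\alpha_\nu(r)<\infty$, and we let $\alpha>\alpha_\nu(r)$.

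$(a)$ \emph{One increment.} Take $n=\lfloor(10\eps)^{-1/H}\rfloor$. Under $\mu^H$, the standard deviation of $\xi_1$ is at least $10\eps$. Hence each of the events $\{\xi_1\le-\eps\}$ and $\{\xi_1\ge\eps\}$ has $\nu$-measure at least $\Phi(-\frac15)-\eta\ge\frac13$. By \eqref{step},
$$\frac19\le\frac\alpha{4n\eps^2}+\frac1{32}.$$
Thus $\alpha\ge c\eps^{2-1/H}$. This is the lower bound in \eqref{rateP} for $H\ge\frac14$.

$(b)$ \emph{The largest increment.} Let $u\in(0,\frac1{16}]$ with $u\ge\eta$. Write $\Lambda=\Lambda(u)$ and take
$$n=\big\lfloor(\sqrt\Lambda/(10\eps))^{1/H}\big\rfloor,\qquad y=10\eps n^H.$$
Since $\Lambda\ge\log(1/\eps)$, for small $\eps_0$ we have $\frac12\sqrt\Lambda\le y\le\sqrt\Lambda$ and
$$n\ge\eps^{-2},\qquad\Phi(-y)\ge\e^{-\Lambda}=\eps u,\qquad2\Phi(-2y/5)\le\tfrac18,\qquad\log(2n/u)\le C\Lambda.$$
Under $\mu^H$ the $\xi_i$ have variance $n^{-2H}$ and are negatively correlated. By Slepian's inequality,
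$$\mu^H(\xi^*>10\eps)\ge1-\Phi(y)^n\ge1-\e^{-u/\eps}\ge\tfrac12\min\{1,u/\eps\}\ge7u.$$
Also $\mu^H(|\xi_i|>4\eps)\le\frac18$. Outside an event of probability $\eta$, the coupling changes every $\xi_i$ by at most $2\eps$. Therefore
\begin{equation}\label{two}
\nu(\xi^*>8\eps)\ge6u,\qquad\nu(|\xi_i|>6\eps)\le\tfrac14\quad(1\le i\le n).
\end{equation}

$(c)$ \emph{The weak Poincar\'e constant.} Suppose that $u\ge r+\eta$, and put $k=\lceil\log_2(n/u)\rceil\le C\Lambda$. Lemma \ref{max} gives $\nu(\xi^*>6\eps+k\sqrt{8\alpha/n})\le5u$. By \eqref{two}, $k\sqrt{8\alpha/n}>2\eps$, so
$$\alpha\ge\frac{n\eps^2}{2k^2}\ge c\,\eps^{2-\frac1H}\Lambda^{\frac1{2H}-2}.$$
Take $u=r+\eta$, or let $u\downarrow0$ if $r+\eta=0$. This is the lower bound in \eqref{rateP} for $H<\frac14$.

$(d)$ \emph{The logarithmic Sobolev constant.} Let $C_{LS}(\nu)<L<\infty$ and put $z=\sqrt{L/n}$. By Herbst's argument, $\xi_i$ is integrable and
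$$\nu\big(|\xi_i-\nu(\xi_i)|>tz\big)\le2\e^{-t^2},\qquad t>0.$$
Since $2/\e<\frac34$, \eqref{two} implies $|\nu(\xi_i)|\le6\eps+z$. A union bound gives
$$\nu\Big(\xi^*>6\eps+z+z\sqrt{\log(2n/u)}\Big)\le u.$$
Comparing with \eqref{two}, we get $L\ge cn\eps^2/\Lambda$. Taking $u=\eta$, or letting $u\downarrow0$ if $\eta=0$, proves the lower bound in \eqref{rateLS}.

\textbf{Upper bound in \eqref{rateP}.}

$(a)$ \emph{One block.} For $i\in\mathbb Z$ put $Q_i=[i,i+1)\times(0,1]$ and
$$V^i_t=\mathcal W(I_{i+t}\cap Q_i),\qquad t\in[0,2].$$
The $V^i$ are independent of each other and of $U^1$. They vanish at $t=0$ and $t=2$, and have a common centered Gaussian law $\mu$ on $W_2$.

Every $h\in\HH_\mu$ has the form $h_t=\int_{I_t\cap Q_0}v\dd m$ with $\|v\|_{L^2(m)}=\|h\|_{\HH_\mu}$. For $0<b\le1$, let $y$ be the part of this integral over $\{u>b\}$. By the Cauchy--Schwarz inequality and \eqref{var},
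$$\|h-y\|_\infty\le b^H\|h\|_{\HH_\mu},\qquad|\ell_g(y)|\le\sqrt2\,b^{H-1/2}\|h\|_{\HH_\mu}\|g\|_2$$
for all step functions $g$ on $[0,2]$. Since $y_0=0$, the second bound means that $y\in\HH$ and $\|y\|_\HH\le\sqrt2\,b^{H-1/2}\|h\|_{\HH_\mu}$. For $b=1$ we have $y=0$, so we may take $\sigma_\mu=1$.

We apply Theorem \ref{constr}(1) to $\mu$ with $\delta=1$, $a=2$ and $\lambda=\frac12$. On $D_{2,\infty}$ we have $\rho>1$, and the choice $b=\rho^{-1/H}$ gives $\|Y_2\|_\HH\le\sqrt2\rho^{1/(2H)}$. Hence
$$\Theta_2(S)^2\le2S^{2p},\qquad1\le S\le\infty.$$
By \eqref{moment}, $r_S\le C_1\e^{-S^2/8}$ for some $C_1\ge1$. Given $\eta',r'\in[0,\frac12]$, take $R^2=8\log(C_1/\eta')$ and $S^2=8\log(C_1/r')$. We obtain a measure $\nu_0\in\NN_{2,\eta'}(\mu)$, not depending on $r'$, with
\begin{equation}\label{block}
\alpha_{\nu_0}(r')\le C\Big(\log\frac1{r'\vee\eta'}\Big)^p.
\end{equation}

$(b)$ \emph{Assembling the blocks.} Let $n=\lceil(32/\eps)^{1/H}\rceil$, $\eta'=\eta/(n+1)$ and $r'=r/(n+1)$. For $x\in W_2$, let $\bar x_t=x_t-\frac t2x_2$ on $[0,2]$ and $\bar x_t=0$ elsewhere. Define $J_i:W_2\to W_n$ by $(J_ix)_t=\bar x_{t-i}-\bar x_{-i}$. By \eqref{split},
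$$B^H=U^1+\sum_{i=-1}^{n-1}J_iV^i\qquad\text{on }[0,n].$$
Couple each $V^i$ with $X^i\sim\nu_0$ as in $(a)$, keeping the pairs $(X^i,V^i)$ independent of each other and of $U^1$. Put
$$\widetilde X=U^1+\sum_{i=-1}^{n-1}J_iX^i.$$
We have $\|\bar x\|_\infty\le2\|x\|_\infty$, and each time lies in at most two of the intervals $(i,i+2)$. Therefore
$$\|\widetilde X-B^H\|_\infty\le8\max_i\|X^i-V^i\|_\infty\le16$$
outside an event of probability at most $\eta$.

For $h\in\HH$, the derivative of $J_ih$ is supported in $[i,i+2]$ and has $L^2$ norm at most $\|h\|_\HH$. Let $G$ be a cylinder function on $W_n$. The gradient of $G(\widetilde X)$ in the variable $X^i$ then has squared norm at most
$$\int_{[i,i+2]\cap[0,n]}|(\nabla G)'(t)|^2\dd t.$$
These quantities sum to at most $2\|\nabla G\|_\HH^2$. By (G3) and \eqref{var}, the law of $U^1$ has Poincar\'e constant at most $2$. Subadditivity of the variance on product spaces now shows that the law $\widetilde\nu$ of $\widetilde X$ satisfies
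$$\Var_{\widetilde\nu}(G)\le\big(2+2\alpha_{\nu_0}(r')\big)\E_{\widetilde\nu}(G,G)+(n+1)r'\Osc(G)^2.$$

Let $\nu$ be the law of $(n^{-H}\widetilde X_{nt})_{t\in[0,1]}$. Then $\nu\in\NN_{\eps/2,\eta}(\mu^H)$, and \eqref{block} gives
$$\alpha_\nu(r)\le Cn^{1-2H}\Big(\log\frac{n+1}{r\vee\eta}\Big)^p\le C\eps^{2-\frac1H}\Lambda(r+\eta)^p.$$
Lemma \ref{reg}, with radius $\eps/2$ and $\sigma=1$, gives a regular measure in $\NN_{\eps,\eta}(\mu^H)$ with a bound of the same order. This measure does not depend on $r$.

\textbf{Upper bound in \eqref{rateLS}.} We may assume $\eta>0$, and we write $\Lambda=\Lambda(\eta)$. The process $Z^b$ is stationary, and $(Z^b_{bt})_t$ has the law of $b^HZ^1$. By Fernique's theorem for $Z^1$ on $[0,1]$ and a union bound,
$$\PP\big(\|B^H-U^b\|_\infty>\eps/2\big)\le C(1+1/b)\exp(-c\eps^2b^{-2H}).$$
Choose $b^{2H}=\eps^2/(A\Lambda)$. Then $1/b\le\e^{\Lambda/H}(A\Lambda)^{1/(2H)}$. If $A=A(H)$ is large enough, the probability above is at most $\e^{-\Lambda}\le\eta$. By (G3) and \eqref{var}, the logarithmic Sobolev constant of the law of $U^b$ is at most
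$$4b^{2H-1}\le C\eps^{2-\frac1H}\Lambda^{\frac1{2H}-1}.$$
One more application of Lemma \ref{reg} completes the proof.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AS} S. Aida, D. Stroock, Moment estimates derived from Poincar\'e and logarithmic Sobolev inequalities, \emph{Math. Res. Lett.} 1 (1994), 75--86.

\bibitem{BGMZ} J.-B. Bardet, N. Gozlan, F. Malrieu, P.-A. Zitt, Functional inequalities for Gaussian convolutions of compactly supported measures: explicit bounds and dimension dependence, \emph{Bernoulli} 24 (2018), 333--353.

\bibitem{BCR} F. Barthe, P. Cattiaux, C. Roberto, Concentration for independent random variables with heavy tails, \emph{Appl. Math. Res. Express} (2005), no.~2, 39--60.

\bibitem{BeL} J. Bergh, J. L\"ofstr\"om, \emph{Interpolation Spaces. An Introduction}, Springer, 1976.

\bibitem{Bob} S. G. Bobkov, Isoperimetric and analytic inequalities for log-concave probability measures, \emph{Ann. Probab.} 27 (1999), 1903--1921.

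\bibitem{BL} S. G. Bobkov, M. Ledoux, From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities, \emph{Geom. Funct. Anal.} 10 (2000), 1028--1052.

\bibitem{Bog} V. I. Bogachev, \emph{Gaussian Measures}, Amer. Math. Soc., 1998.

\bibitem{B74} C. Borell, Convex measures on locally convex spaces, \emph{Ark. Mat.} 12 (1974), 239--252.

\bibitem{B75} C. Borell, The Brunn--Minkowski inequality in Gauss space, \emph{Invent. Math.} 30 (1975), 207--216.

\bibitem{CCG} P. Cattiaux, P. Cordero-Encinar, A. Guillin, Weak functional inequalities for perturbed measures, arXiv:2603.07790.

\bibitem{CCN} H.-B. Chen, S. Chewi, J. Niles-Weed, Dimension-free log-Sobolev inequalities for mixture distributions, arXiv:2102.11476.

\bibitem{CSW} Q. Chen, J. Sun, B. Wu, Quasi-invariant theorem on the Gaussian path space, arXiv:2311.11358.

\bibitem{CM} R. Cioczek-Georges, B. B. Mandelbrot, A class of micropulses and antipersistent fractional Brownian motion, \emph{Stochastic Process. Appl.} 60 (1995), 1--18.

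\bibitem{DS} P. Diaconis, D. Stroock, Geometric bounds for eigenvalues of Markov chains, \emph{Ann. Appl. Probab.} 1 (1991), 36--61.

\bibitem{G} L. Gross, Logarithmic Sobolev inequalities, \emph{Amer. J. Math.} 97 (1975), 1061--1083.

\bibitem{KL} Z. Kabluchko, M. Lifshits, Least energy approximation for processes with stationary increments, arXiv:1506.08369.

\bibitem{L} M. Ledoux, \emph{The Concentration of Measure Phenomenon}, Amer. Math. Soc., 2001.

\bibitem{LS} M. Lifshits, E. Setterqvist, Energy of taut strings accompanying Wiener process, arXiv:1405.1651.

\bibitem{MR} Z.-M. Ma, M. R\"ockner, \emph{Introduction to the Theory of (Non-Symmetric) Dirichlet Forms}, Springer, 1992.

\bibitem{RS} M. R\"ockner, B. Schmuland, Tightness of general $C_{1,p}$ capacities on Banach space, \emph{J. Funct. Anal.} 108 (1992), 1--12.

\bibitem{RW} M. R\"ockner, F.-Y. Wang, Weak Poincar\'e inequalities and $L^2$-convergence rates of Markov semigroups, \emph{J. Funct. Anal.} 185 (2001), 564--603.

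\bibitem{S} V. Strassen, The existence of probability measures with given marginals, \emph{Ann. Math. Statist.} 36 (1965), 423--439.

\bibitem{T} S. Takenaka, Integral-geometric construction of self-similar stable processes, \emph{Nagoya Math. J.} 123 (1991), 1--12.

\bibitem{WW} B. Wu, Z. Wen, Remarks on spectral gaps on Gaussian path space, arXiv:2611.10618.

\bibitem{Z} D. Zimmermann, Logarithmic Sobolev inequalities for mollified compactly supported measures, \emph{J. Funct. Anal.} 265 (2013), 1064--1083.

\end{thebibliography}
\end{document}
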